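\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Og}{\mathrm{O}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\term}[1]{\textbf{\textit{#1}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Adv}{Adv}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sk}{skew}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{On detecting the orientation of an orthogonally-initialized layer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We ask how much of a Haar-distributed $n \times n$ orthogonal weight matrix must be seen before its determinant can be guessed. We prove that order $n^2$ entries are necessary: any fixed set of $cn^2$ entries, observed exactly, gives an exponentially small advantage. We also treat adaptively chosen noisy projections, and compute the exact advantage given by a layer's noisy pre-activations on arbitrary inputs.
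\end{abstract}

\section{Basic definitions and statement of problem}

Consider a square \term{combined layer} $f(z) = \phi(Wz)$ in the sense of \citet{martens2021}, with weights $W \in \R^{n \times n}$ and element-wise activation function $\phi$. For square weights, the orthogonal initialization studied there is the Haar measure $H(\Og(n))$, and $W$ will have this distribution throughout. It is an equal mixture of the Haar measures on the two components $\SO(n)$ and $\SO^-(n)$. We call the fair sign $\det W$ the \term{orientation} of the layer.

Let $Y$ be an observation, generated from $W$ and possibly some independent noise. Its \term{advantage} is
\[ \Adv(Y) \equiv \sup_{|h| \leqslant 1} \E[\det(W)\, h(Y)], \]
where $h$ may be restricted to smooth functions. This is the total variation distance between the distributions of $Y$ under $H(\SO(n))$ and $H(\SO^-(n))$. The best guess of the orientation from $Y$ is correct with probability $(1 + \Adv(Y))/2$.

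The orientation appears twice in \citet{martens2021}. It obstructs the use of concentration inequalities on $\Og(n)$, and so has to be shown irrelevant to the kernel function. Later it is the example showing that a function of many projections $\tr(B_i W)$ can behave quite differently than it would for Gaussian weights. Together these raise the question that we address here: \emph{how much of the layer must one see before its orientation becomes visible?}

We write $\langle A, B \rangle = \tr(A^\top B)$, $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_{\op}$ for the operator norm. For a set of positions $S \subseteq \{1, \ldots, n\}^2$, we denote by $\R^S$ the space of matrices supported on $S$, and by $X_S \in \R^S$ the matrix $X$ with its entries outside $S$ set to zero.

\section{Prior result for fewer than $n$ inputs}

The following observation is what allows concentration on $\SO(n)$ to be applied to the kernel function.

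\begin{theorem}[Adapted from the proof of Theorem 2 of \citet{martens2021}]
  \label{thm:prior}
  If $Y$ consists of any $n - 1$ columns of $W$, then $\Adv(Y) = 0$.
\end{theorem}

\begin{remark}
  The proof is a symmetry argument: negate the remaining column. By rotation invariance it covers the layer's outputs on any $n - 1$ inputs. Similarly, exchanging two rows shows that the kernel function $f(z)^\top f(z')/n$ never reveals the orientation when $n \geqslant 2$. But such arguments already fail for the $n$ diagonal entries of $W$.
\end{remark}

\begin{remark}
  \label{rem:jacobi}
  In the other direction, let $W_1$ and $W_2$ be complementary diagonal blocks of $W$ of sizes $\lfloor n/2 \rfloor$ and $\lceil n/2 \rceil$. Jacobi's identity for complementary minors gives $\det W_1 = \det W \det W_2$, and both blocks are almost surely invertible. So $\lceil n^2/2 \rceil$ entries can determine the orientation.
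\end{remark}

\section{Main results}

By the previous section, the smallest number of entries giving a constant advantage lies between $n$ and $\lceil n^2/2 \rceil$. Our main result shows that the upper bound has the correct order.

\begin{theorem}
  \label{thm:main}
  There are universal constants $c, C > 0$ such that for every $n$, and every set $S$ of at most $cn^2$ positions,
  \[ \Adv(W_S) \leqslant C e^{-cn}. \]
\end{theorem}

\begin{remark}
  The entries are observed without noise, and nothing is assumed about their arrangement. By rotation invariance, if $z_1, \ldots, z_n$ are mutually orthogonal inputs, the same bound holds for any fixed $cn^2$ of the $n^2$ activations $[f(z_j)]_i$, for every measurable $\phi$.
\end{remark}

\begin{remark}
  The decay cannot be faster than exponential. We have $|\det W_S| \leqslant 1$ by Hadamard's inequality, and Proposition \ref{prop:identity} below shows that $\E[\det W \det W_S]$ is the fraction of permutation matrices supported on $S$. If $S$ consists of $b$ equal diagonal blocks, then $|S| = n^2/b$ and $\Adv(W_S) \geqslant ((n/b)!)^b/n! \geqslant b^{-n}$.
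\end{remark}

We also prove two companion results, which are considerably easier. The first concerns general projections. It says exactly when the conclusion of Theorem \ref{thm:prior} holds, and gives a quadratic lower bound that allows for adaptivity.

\begin{theorem}
  \label{thm:proj}
  (a) For fixed $B_1, \ldots, B_d \in \R^{n \times n}$, the observation $(\tr(B_j W))_{j \leqslant d}$ has advantage zero if and only if every linear combination of the $B_j$ is singular.

  (b) Let $Y_j = \tr(B_j W) + \sigma g_j$ for $j \leqslant d$, where $\sigma > 0$ and the $g_j$ are iid $N(0,1)$. Each $B_j$ may depend on $Y_1, \ldots, Y_{j-1}$, subject to $\langle B_i, B_j \rangle = n \delta_{ij}$. Then
  \[ \Adv(Y_1, \ldots, Y_d) \leqslant \left( \frac{e^2 (2d + n)}{\sigma^2 n^2} \right)^{n/2}. \]
\end{theorem}

The second gives an exact answer when all of the pre-activations are observed with noise.

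\begin{theorem}
  \label{thm:exact}
  Let the columns of $Z \in \R^{n \times p}$ be arbitrary inputs, and let $Y = WZ + \sigma \Gamma$, where $\sigma > 0$ and $\Gamma$ has iid $N(0,1)$ entries. If $Z$ has rank less than $n$, then $\Adv(Y) = 0$. Otherwise
  \[ \Adv(Y) = \Prob\left( \sigma^2 g^\top (ZZ^\top)^{-1} g \leqslant 1 \right), \qquad g \sim N(0, I_n), \]
  and an optimal guess for the orientation is $\sign \det(YZ^\top)$.
\end{theorem}

\begin{remark}
  For $Z = \sqrt{n} I$ the advantage is $\Prob(\chi^2_n \leqslant n/\sigma^2)$, which tends to $1$ if $\sigma < 1$ and to $0$ if $\sigma > 1$. In particular, the order $n^2$ in Theorem \ref{thm:proj}(b) is correct for every fixed $\sigma < 1$.
\end{remark}

\begin{remark}
  For $p \geqslant n$ known inputs drawn iid from $N(0, I_n)$, the variable $g^\top (ZZ^\top)^{-1} g$ is a ratio $\chi^2_n / \chi^2_{p-n+1}$ of independent chi-squared variables \citep[Chapter 3]{muirhead1982}. The orientation thus becomes visible abruptly, at $p \sim (1 + \sigma^2) n$ inputs.
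\end{remark}

\section{Proof of main result}

The proof of Theorem \ref{thm:main} has three parts. We first express the difference between the two orientations as a derivative of order $k$, with a small coefficient, where $k$ will be proportional to $n$. We then show that $k$ derivatives can be removed from a test function by integrating by parts on a rotation group, at a cost of $(35n)^k$. This requires that small rotations can move the observation in every direction, which we verify in the third part.

The following identity is a form of the Bochner-type formula for matrix Bessel functions due to \citet{herz1955}. We include a short proof. Here $\det(\partial)$ denotes the differential operator $\det(\partial / \partial X_{ij})$ on functions of a square matrix $X$.

\begin{proposition}
  \label{prop:identity}
  Let $M \sim H(\Og(k))$, and let $\widetilde M$ be the top left $k \times k$ block of a matrix with distribution $H(\Og(k+2))$. For every smooth $\Phi : \R^{k \times k} \to \R$,
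  \[ \E[\det(M)\, \Phi(M)] = \frac{1}{k!}\, \E[(\det(\partial) \Phi)(\widetilde M)]. \]
  In particular, for every $B \in \R^{k \times k}$,
  \begin{equation}
    \label{eq:laplace}
    \E[\det(M)\, e^{\langle B, M \rangle}] = \frac{\det B}{k!}\, \E[e^{\langle B, \widetilde M \rangle}].
  \end{equation}
\end{proposition}

\begin{proof}
  It suffices to prove Equation \ref{eq:laplace}. Comparing Taylor coefficients in $B$ then gives the first claim for polynomials, and these approximate any smooth function in $C^k$ on a ball. Denote the two expectations in Equation \ref{eq:laplace} by $F(B)$ and $\widetilde F(B)$.

  Fix a positive definite $\Sigma$. Let $\widetilde G$ be a $(k+2) \times k$ matrix with iid $N(0, \Sigma)$ rows, let $G$ consist of its first $k$ rows, and set $T = (G^\top G)^{1/2}$ and $\widetilde T = (\widetilde G^\top \widetilde G)^{1/2}$. By polar decomposition and left invariance, $G$ is distributed both as $MT$ and as $\widetilde M \widetilde T$, with independent factors in each case. Reweighting by $e^{\langle B, G \rangle}$ shifts the mean of $G$ to $B\Sigma$ and keeps its rows independent. As the determinant is linear in each row, we get
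  \begin{align*}
    \E[\det(T) F(BT)] &= \E[\det(G)\, e^{\langle B, G \rangle}] \\
    &= \det(B\Sigma)\, \E[e^{\langle B, G \rangle}] = \det(B\Sigma)\, \E[\widetilde F(B \widetilde T)].
  \end{align*}
  The Wishart density with $\nu \geqslant k$ degrees of freedom is proportional to $\det(X)^{(\nu - k - 1)/2} e^{-\tr(\Sigma^{-1} X)/2}$, and $\E[\det(G)^2] = k! \det \Sigma$. So the law of $\widetilde T$ has density $\det(T)^2 / (k! \det \Sigma)$ with respect to that of $T$, and
  \[ \E\left[ \det(T) \left( F(BT) - \frac{\det(BT)}{k!} \widetilde F(BT) \right) \right] = 0 \qquad \text{for all } \Sigma. \]
  Up to a positive factor, this expectation is a Laplace transform in the variable $T^2$, evaluated at $\Sigma^{-1}/2$. By uniqueness of Laplace transforms and continuity, the integrand vanishes for every positive definite $T$. Taking $T = I$ gives Equation \ref{eq:laplace}.
\end{proof}

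For the second part we work on $\SO(N)$, $N \geqslant 3$, with its Haar measure and the Riemannian metric induced by $\langle \cdot, \cdot \rangle$. Let $(A_\alpha)$ be an orthonormal basis of the space $\mathfrak{so}(N)$ of skew-symmetric matrices, and define
\[ D_\alpha u(Q) = \left. \frac{d}{dt} \right|_{t = 0} u(e^{t A_\alpha} Q), \qquad \Delta = \sum_\alpha D_\alpha^2. \]
Then $\Delta$ is the Laplace--Beltrami operator, and each $D_\alpha$ is skew-adjoint and commutes with $\Delta$. We will use the following standard facts.

\begin{theorem}[See \citet{knapp2002} for (i) and \citet{cheeger1982} for (ii)]
  \label{thm:facts}
  (i) The space $L^2(\SO(N))$ is the orthogonal sum of the spaces $E_\lambda$ of matrix coefficients of irreducible representations, indexed by highest weights $\lambda \in \mathbb{Z}^{\lfloor N/2 \rfloor}$. These weights satisfy $\lambda_j \geqslant 0$ whenever $2j < N$. On $E_\lambda$, the operator $-\Delta$ is multiplication by
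  \[ q(\lambda) = \frac{1}{2} \sum_j \lambda_j (\lambda_j + N - 2j). \]
  Multiplication by an entry of $Q$ maps $E_\lambda$ into the sum of $E_\lambda$ and the spaces $E_{\lambda \pm e_j}$.

  (ii) The support of $\cos(t \sqrt{-\Delta})\, u$ lies within distance $|t|$ of the support of $u$.
\end{theorem}

Let $\Lambda = I - \Delta / N^2$, acting component-wise on vector-valued functions, and define the norms
\[ \|u\|_{(s)} \equiv \left( \E \|\Lambda^s u(Q)\|^2 \right)^{1/2}. \]
The key point is that a polynomial of low degree nearly commutes with $\Lambda^s$, even when $s$ is as large as a small multiple of $N$.

\begin{proposition}
  \label{prop:commute}
  Let $F$ be a matrix-valued polynomial of degree at most $r$ in the entries of $Q \in \SO(N)$, and let $K = \sup_Q \|F(Q)\|_{\op}$. For all smooth vector-valued $u$ and all $s \geqslant 0$,
  \[ \|\Lambda^s (Fu) - F \Lambda^s u\|_{(0)} \leqslant (e^{sr/N} - 1) K \|u\|_{(s)}. \]
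  Consequently $\|Fu\|_{(s)} \leqslant e^{sr/N} K \|u\|_{(s)}$.
\end{proposition}

\begin{proof}
  Every term of $q(\lambda)$ is nonnegative, so $|\lambda_j| \leqslant \sqrt{2 q(\lambda)} \leqslant q(\lambda)/N + N/2$. Hence
  \[ |q(\lambda \pm e_j) - q(\lambda)| \leqslant |\lambda_j| + \frac{N}{2} \leqslant N \left( 1 + \frac{q(\lambda)}{N^2} \right). \]
  The eigenvalues of $\Lambda$ on neighboring spaces therefore have ratio at most $1 + 1/N$, in either order. By Theorem \ref{thm:facts}(i), multiplication by $F$ only connects eigenvalues of $\Lambda$ whose logarithms differ by at most $r/N$.

  Let $v$ and $w$ be finite sums of eigenfunctions with unit $L^2$ norm, and consider
  \[ \varphi(t) = \langle \Lambda^{it} F \Lambda^{-it} v, w \rangle_{L^2}. \]
  This is a finite linear combination of exponentials $e^{i \omega t}$ with $|\omega| \leqslant r/N$, and it is bounded by $K$ on the real line. Bernstein's inequality for such functions \citep[Chapter 11]{boas1954} gives $|\varphi^{(j)}(0)| \leqslant (r/N)^j K$ for all $j$. Summing the Taylor series, we get $|\varphi(-is) - \varphi(0)| \leqslant (e^{sr/N} - 1) K$. This bounds the operator norm of $\Lambda^s F \Lambda^{-s} - F$, and the claim follows by applying that operator to $\Lambda^s u$.
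\end{proof}

We can now integrate by parts. Each step is the usual one from Malliavin calculus. What matters here is that the cost per step stays of order $N$ over a number of steps proportional to $N$, and does not depend on the dimension of the observation.

\begin{proposition}
  \label{prop:parts}
  Let $1 \leqslant k \leqslant N/100$, let $Q \sim H(\SO(N))$, and let $\mathcal{A} \subseteq \SO(N)$ be closed. There is a smooth function $\chi$ on $\SO(N)$, depending only on $\mathcal{A}$ and $k$, which satisfies $\E[(1 - \chi(Q))^2] \leqslant \Prob(Q \notin \mathcal{A})$ and has the following property.

  Let $y(Q) = y_0 + L(Q)$, where $L : \R^{N \times N} \to \R^d$ is linear with norm at most $1$, and define $\xi_Q : \mathfrak{so}(N) \to \R^d$ by $\xi_Q(A) = L(AQ)$. Suppose that
  \begin{equation}
    \label{eq:onto}
    \|\xi_Q^* a\| \geqslant \|a\|/2 \qquad \text{for all } Q \in \mathcal{A} \text{ and } a \in \R^d.
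  \end{equation}
  Then for every polynomial $\tau : \SO(N) \to (\R^d)^{\otimes k}$ of degree at most $k$, and every smooth $h : \R^d \to [-1, 1]$,
  \[ \left| \E\left[ \chi(Q) \langle \tau(Q), (\nabla^k h)(y(Q)) \rangle \right] \right| \leqslant (35 N)^k \sup_Q \|\tau(Q)\|. \]
\end{proposition}

\begin{proof}
  We construct $\chi$ by the classical device of repeated averaging \citep[Section 1.3]{hormander1983}. Let $\theta$ be a sum of $2k + 1$ independent variables, of which $2k$ are uniform on $[-1/(16k), 1/(16k)]$ and one has a smooth even density supported in $[-1/8, 1/8]$. Set
  \[ \psi(\omega) = \E[\cos(\theta \omega)], \qquad \chi = \psi(\sqrt{-\Delta})\, 1_{\mathcal{A}}. \]
  The function $\psi$ decays faster than any power, so $\chi$ is smooth. Since $\psi(0) = 1$ and $|\psi| \leqslant 1$, the function $1 - \chi = \psi(\sqrt{-\Delta})\, 1_{\mathcal{A}^c}$ obeys the stated bound. Since $|\theta| \leqslant 1/4$, Theorem \ref{thm:facts}(ii) shows that $\chi$ is supported in the closed $1/4$-neighborhood $\mathcal{A}'$ of $\mathcal{A}$. Finally, $|\psi(\omega)| \leqslant \min(1, 16k/|\omega|)^{2k}$, and so
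  \begin{equation}
    \label{eq:chi}
    \|\chi\|_{(k)} \leqslant \sup_\omega \left( 1 + \frac{\omega^2}{N^2} \right)^k |\psi(\omega)| \leqslant \left( 1 + \frac{256 k^2}{N^2} \right)^k \leqslant 2^k.
  \end{equation}

  We have $\|\xi_Q\|_{\op} \leqslant 1$ and $\|\xi_Q - \xi_{Q'}\|_{\op} \leqslant \|Q - Q'\|$, so $\|\xi_Q^* a\| \geqslant \|a\|/4$ on $\mathcal{A}'$. Thus $R = I - \xi \xi^*$ is a polynomial of degree at most $2$ whose operator norm is at most $1$ everywhere, and at most $15/16$ on $\mathcal{A}'$.

  Let $s \in \{1, \ldots, k\}$, and let $u$ be a smooth function with values in $(\R^d)^{\otimes s}$ and support in $\mathcal{A}'$. We let $\xi^*$ and $R$ act on the first tensor factor. The function $v = (\xi \xi^*)^{-1} u$, extended by zero, is smooth, is supported in $\mathcal{A}'$, and satisfies $v = u + Rv$. Because $\Lambda^s$ is a differential operator, $\Lambda^s v$ is also supported in $\mathcal{A}'$. So Proposition \ref{prop:commute} gives
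  \[ \|Rv\|_{(s)} \leqslant \|R \Lambda^s v\|_{(0)} + (e^{1/50} - 1) \|v\|_{(s)} \leqslant \frac{31}{32} \|v\|_{(s)}, \]
  and hence $\|v\|_{(s)} \leqslant 32 \|u\|_{(s)}$.

  By the chain rule, the derivatives $D_\alpha[(\nabla^{s-1} h)(y)]$ are the components of $\xi^* (\nabla^s h)(y)$. Writing $u = \xi \xi^* v$ and using the skew-adjointness of $D_\alpha$, we obtain
  \[ \E \langle u, (\nabla^s h)(y) \rangle = \E \langle u', (\nabla^{s-1} h)(y) \rangle, \qquad u' \equiv -\sum_\alpha D_\alpha (\xi^* v)_\alpha. \]
  The function $u'$ is again smooth and supported in $\mathcal{A}'$. On the eigenspace where $-\Delta = q$, the map $w \mapsto (D_\alpha w)_\alpha$ has norm $\sqrt{q} \leqslant (N/2)(1 + q/N^2)$, and so does its adjoint. Using Proposition \ref{prop:commute} once more,
  \[ \|u'\|_{(s-1)} \leqslant \frac{N}{2} \|\xi^* v\|_{(s)} \leqslant \frac{N}{2} e^{1/100} \|v\|_{(s)} \leqslant 17 N \|u\|_{(s)}. \]

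  Apply this step for $s = k, k-1, \ldots, 1$, starting from $u = \chi \tau$. As $|h| \leqslant 1$, the expectation in the statement is at most $(17N)^k \|\chi \tau\|_{(k)}$ in absolute value. By Proposition \ref{prop:commute} and Equation \ref{eq:chi}, we have $\|\chi \tau\|_{(k)} \leqslant (2 e^{1/100})^k \sup \|\tau\|$, which proves the claim.
\end{proof}

The third part supplies the estimates needed for Equation \ref{eq:onto}. Set $\eta = 1/50$. The proof below adapts the moment comparison of \citet{bandeira2016}, and passes from Gaussian to Haar matrices through the polar decomposition, as in \citet{tropp2012}.

\begin{proposition}
  \label{prop:good}
  There are universal constants $\delta \in (0, 1/200]$ and $c_0 > 0$ such that the following holds for all large $n$, with $k = \lfloor \delta n \rfloor$. If $S$ has at most $k$ positions in each row and column, then with probability at least $1 - e^{-c_0 n}$:
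  \begin{itemize}
    \item[(a)] every $2k \times 2k$ submatrix of $W$ has operator norm at most $\eta$;
    \item[(b)] $\tr(a W^\top a W^\top) \leqslant \eta \|a\|^2$ for all $a \in \R^S$.
  \end{itemize}
\end{proposition}

\begin{proof}
  For fixed unit vectors $x, x'$ we have $\Prob(x^\top W x' > \eta/2) \leqslant e^{-n \eta^2 / 8}$. The operator norm of a submatrix is at most twice the maximum of its bilinear form over a pair of $1/4$-nets, each of size at most $9^{2k}$ \citep[Chapter 4]{vershynin2018}. So (a) fails with probability at most $\binom{n}{2k}^2 9^{4k} e^{-n \eta^2 / 8}$, which is exponentially small if $\delta$ is small enough.

  For (b), let $G$ be an $n \times n$ matrix with iid $N(0, 1/n)$ entries. Let $K$ be the symmetric matrix of the quadratic form $a \mapsto \tr(a G^\top a G^\top)$ on $\R^S$, so that $K_{(i,j),(i',j')} = G_{ij'} G_{i'j}$. With $m = \lceil \sqrt{nk} \rceil$ and subscripts taken modulo $2m$,
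  \[ \E[\tr K^{2m}] = \sum_{(i_1, j_1), \ldots, (i_{2m}, j_{2m}) \in S} \E \prod_{t=1}^{2m} G_{i_t j_{t+1}} G_{i_{t+1} j_t}. \]
  By Wick's formula this is $n^{-2m}$ times a sum, over pairings of the $4m$ factors, of the number of index choices for which paired factors coincide. A pairing forces some equalities among the $i$'s and some among the $j$'s, leaving say $v$ classes of indices. Join the class of $i_t$ to that of $j_t$ for each $t$. The resulting bipartite graph has no isolated vertices, and so has $b \leqslant v/2$ components. Choosing indices along a spanning forest, we see that the number of choices is at most
  \[ n^b k^{v - b} \leqslant (nk)^{v/2} \leqslant m^v. \]
  Now $m^v$ is exactly the count we would get if $S$ were a full $m \times m$ block. In that case $K$ is the map $a \mapsto G_0 a^\top G_0$, where $G_0$ is the corresponding block of $G$. Therefore
  \[ \E \|K\|_{\op}^{2m} \leqslant m^2\, \E \|G_0\|_{\op}^{4m} \leqslant m^2 (C_0 m / n)^{2m} \]
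  for a universal $C_0$, by the standard bound $\Prob(\sqrt{n} \|G_0\|_{\op} > 2 \sqrt{m} + t) \leqslant e^{-t^2/2}$.

  We may realize $W$ through $G = WT$, where $T = (G^\top G)^{1/2}$ is independent of $W$. As $T$ is symmetric and its law is invariant under orthogonal conjugation,
  \[ \E[T_{ij} T_{i'j'}] = \alpha\, \delta_{ij} \delta_{i'j'} + \beta (\delta_{ii'} \delta_{jj'} + \delta_{ij'} \delta_{ji'}), \]
  where $\alpha = \E[T_{11} T_{22}] \geqslant 0$ and $\beta = \E[T_{12}^2] \geqslant 0$. From $\E[\tr T^2] = n$, $\E[\tr T^4] = 2n + 1$ and H\"older's inequality, we get $(\E[\tr T])^2 \geqslant n^2/3$. Since $\E[(\tr T)^2] \leqslant n^2 \alpha + n$, it follows that $\alpha \geqslant 1/4$ for $n \geqslant 12$. Writing $X = W^\top a$, we have
  \begin{align*}
    \E[\tr(a G^\top a G^\top) \mid W] &= \alpha \tr(X^2) + \beta \left( \|X\|^2 + (\tr X)^2 \right) \\
    &\geqslant \alpha \tr(a W^\top a W^\top).
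  \end{align*}
  So if (b) fails then $\E[\|K\|_{\op} \mid W] \geqslant \eta/4$. By Markov's and Jensen's inequalities, this has probability at most $m^2 (4 C_0 m / (\eta n))^{2m}$. As $m/n \to \sqrt{\delta}$, this too is exponentially small if $\delta$ is small enough.
\end{proof}

A general set $S$ may contain entire rows or columns, whose norms no rotation can change. We deal with this by using only rotations that leave the crowded rows and columns fixed.

\begin{proof}[Proof of Theorem \ref{thm:main}]
  Take $\delta$ and $k$ from Proposition \ref{prop:good}, and suppose that $|S| \leqslant 10^{-6} \delta^4 n^2$. By enlarging $C$ we may assume that $n$ is large. Since $|S| \leqslant k^2$, there are sets $\mathcal{I}$ and $\mathcal{J}$, of $k$ rows and $k$ columns respectively, which include every row and column having more than $k$ positions of $S$. Let $S'$ consist of the positions of $S$ outside these rows and columns, and put $d = |S'|$. Let $\mathcal{E} \subseteq \Og(n)$ be the closed set of matrices satisfying (a) and (b) of Proposition \ref{prop:good} for $S'$.

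  Denote the coordinate subspaces of $\R^n$ by $\R^{\mathcal{I}}$ and $\R^{\mathcal{J}}$, and set
  \[ \mathcal{L} = \R^{\mathcal{I}} + W \R^{\mathcal{J}}, \qquad N = \dim \mathcal{L}^\perp \geqslant n - 2k \geqslant 100 k. \]
  Identify $\Og(N)$ with the group of orthogonal matrices fixing $\mathcal{L}$ pointwise. Left multiplication by this group changes neither the rows of $W$ in $\mathcal{I}$ nor its columns in $\mathcal{J}$. The group is determined by those columns, and preserves the conditional law of $W$ given them. So if $O$ is Haar-distributed on this group given $W$, then $OW \sim H(\Og(n))$.

  Fix a smooth test function $h_0$ with $|h_0| \leqslant 1$. We will show that for every $W \in \mathcal{E}$,
  \begin{equation}
    \label{eq:goal}
    \left| \E[\det(O)\, h_0((OW)_S) \mid W] \right| \leqslant \sqrt{2\, \Prob(OW \notin \mathcal{E} \mid W)} + 2^{-k}.
  \end{equation}
  Averaging over $W$ then gives $\Adv(W_S) \leqslant e^{-c_0 n} + \sqrt{2} e^{-c_0 n / 2} + 2^{-k}$, which proves the theorem. From now on $W \in \mathcal{E}$ is fixed. The entries of $OW$ in $S \setminus S'$ are then constant, so $h_0((OW)_S) = h((OW)_{S'})$ for a smooth $h : \R^{S'} \to [-1, 1]$. If $S'$ is empty, the left side of Equation \ref{eq:goal} is zero, so we assume that $d \geqslant 1$.

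  Choose a set $\mathcal{I}'$ of $2k$ rows disjoint from $\mathcal{I}$. The space $\R^{\mathcal{I}'} \cap (W \R^{\mathcal{J}})^\perp$ lies in $\mathcal{L}^\perp$ and has dimension at least $k$. Let $U \in \R^{n \times k}$ have orthonormal columns in this space, and let $\Pi$ be the orthogonal projection onto $\mathcal{L}$. We claim that for all $a \in \R^{S'}$,
  \begin{equation}
    \label{eq:small}
    \|\Pi a\| \leqslant 2 \eta \|a\|, \qquad \|a W^\top \Pi\| \leqslant 2 \eta \|a\|, \qquad \|a W^\top U\| \leqslant \eta \|a\|.
  \end{equation}
  To see this, let $\ell = v + Ww$ with $v \in \R^{\mathcal{I}}$ and $w \in \R^{\mathcal{J}}$. By (a), $\|\ell\|^2 \geqslant (1 - \eta)(\|v\|^2 + \|w\|^2)$. A column $x$ of $a$ has at most $k$ nonzero entries, none of them in $\mathcal{I}$, so $|x^\top \ell| = |x^\top W w| \leqslant 2 \eta \|x\| \|\ell\|$. A row $x^\top$ of $a$ has at most $k$ nonzero entries, none of them in $\mathcal{J}$, so $|(Wx)^\top \ell| = |v^\top W x| \leqslant 2 \eta \|x\| \|\ell\|$. For such a row, (a) also gives $\|U^\top W x\| \leqslant \eta \|x\|$. Summing squares over columns and rows proves the claim.

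  For $X \in \R^{k \times k}$ define $\iota(X) = I + U(X - I)U^\top$, which acts as $X$ on the range of $U$ and as the identity on its complement. We can take $O = Q \iota(M)$, where $Q \sim H(\SO(N))$ and $M \sim H(\Og(k))$ are independent, so that $\det O = \det M$. Let
  \[ \mathcal{A} = \{ Q \in \SO(N) : QW \in \mathcal{E} \}, \]
  and let $\chi$ be given by Proposition \ref{prop:parts}. As $\Prob(Q \notin \mathcal{A}) \leqslant 2\, \Prob(OW \notin \mathcal{E} \mid W)$, inserting the factor $\chi(Q)$ changes the expectation in Equation \ref{eq:goal} by at most the first term on its right side. It remains to bound
  \[ J \equiv \E\left[ \chi(Q) \det(M)\, h((Q \iota(M) W)_{S'}) \right]. \]
  Applying Proposition \ref{prop:identity} to $M$ for fixed $Q$, we get
  \begin{equation}
    \label{eq:J}
    J = \frac{1}{k!}\, \E\left[ \chi(Q) \left\langle \tau(Q), (\nabla^k h)\big( (Q \iota(\widetilde M) W)_{S'} \big) \right\rangle \right],
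  \end{equation}
  where $\tau(Q)$ is the symmetric $k$-tensor on $\R^{S'}$ determined by
  \[ \langle \tau(Q), a^{\otimes k} \rangle = \det(U^\top Q^\top a W^\top U). \]
  This is a polynomial of degree at most $k$ in $Q$. To bound its norm, let $a$ have iid standard complex Gaussian entries on $S'$. Then $\E |\langle \tau, a^{\otimes k} \rangle|^2 = k! \|\tau\|^2$ and $\E \|a\|^{2k} = d(d+1) \cdots (d + k - 1)$. The AM-GM inequality for squared singular values bounds the squared modulus of the determinant by $(\|a\|^2 / k)^k$. Hence
  \begin{equation}
    \label{eq:tau}
    \|\tau(Q)\|^2 \leqslant \frac{(d + k)^k}{k^k\, k!} \leqslant \left( \frac{e (d + k)}{k^2} \right)^k.
  \end{equation}

  Now fix $\widetilde M$, and put $\widetilde W = \iota(\widetilde M) W$ and $y(Q) = (Q \widetilde W)_{S'}$. Since $\|\widetilde W\|_{\op} \leqslant 1$, this is an affine function of the $N \times N$ block of $Q$ whose linear part has norm at most $1$. Writing $\sk(X) = (X - X^\top)/2$, we have
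  \[ \xi_Q^* a = \sk\left( (I - \Pi)\, a \widetilde W^\top Q^\top (I - \Pi) \right). \]
  By Equation \ref{eq:small}, replacing $\widetilde W$ with $W$ changes this by at most $2 \eta \|a\|$. Since $Q^\top \Pi = \Pi$, then removing the two factors $I - \Pi$ changes it by at most a further $4 \eta \|a\|$. For $Q \in \mathcal{A}$ the matrix $V = QW$ satisfies (b), and so
  \[ \|\sk(a V^\top)\|^2 = \frac{\|a\|^2 - \tr(a V^\top a V^\top)}{2} \geqslant 0.49 \|a\|^2. \]
  Thus $\|\xi_Q^* a\| \geqslant (0.7 - 6 \eta) \|a\| \geqslant \|a\|/2$. So Equation \ref{eq:onto} holds on the same set $\mathcal{A}$ for every value of $\widetilde M$.

  Proposition \ref{prop:parts}, together with Equations \ref{eq:J} and \ref{eq:tau}, now gives
  \[ |J| \leqslant \frac{(35 n)^k}{k!} \left( \frac{e (d + k)}{k^2} \right)^{k/2} \leqslant \left( \frac{160\, n \sqrt{d + k}}{k^2} \right)^k. \]
  As $d \leqslant 10^{-6} \delta^4 n^2$ and $k = \lfloor \delta n \rfloor$, this is at most $2^{-k}$ for large $n$. This proves Equation \ref{eq:goal}.
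\end{proof}

\section{Proofs of the companion results}

Both results follow from Proposition \ref{prop:identity} with $k = n$. When the observation is noisy, the derivatives can be placed on the density of the noise.

\begin{proof}[Proof of Theorem \ref{thm:proj}]
  (a) The observation is bounded, so its two conditional laws agree if and only if their Laplace transforms do. By Equation \ref{eq:laplace}, the difference of these transforms at $t \in \R^d$ is a positive multiple of $\det(\sum_j t_j B_j)$.

  (b) For any $X \in \R^{n \times n}$, let $\rho(y \mid X)$ be the density of the observations when $W$ is replaced by $X$. For fixed $y$ the matrices $B_j$ are fixed, and $\rho$ is smooth in $X$. By Proposition \ref{prop:identity},
  \[ \Adv(Y) = \int \left| \E[\det(W)\, \rho(y \mid W)] \right| dy \leqslant \frac{1}{n!} \sup_X \int |\det(\partial) \rho(y \mid X)|\, dy. \]
  Put $g_j = (y_j - \tr(B_j X))/\sigma$. Under $\rho(\cdot \mid X)$ these are iid $N(0,1)$. With an independent $g' \sim N(0, I_d)$, define $B = \sum_j (g_j + i g_j') B_j$. For every matrix $X'$,
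  \begin{align*}
    \frac{\rho(y \mid X + X')}{\rho(y \mid X)} &= \prod_j \exp\left( \frac{g_j \tr(B_j X')}{\sigma} - \frac{\tr(B_j X')^2}{2 \sigma^2} \right) \\
    &= \E_{g'}\left[ e^{\tr(B X')/\sigma} \right].
  \end{align*}
  Therefore $\det(\partial) \rho = \sigma^{-n} \E_{g'}[\det B]\, \rho$. By the AM-GM inequality and the orthogonality of the $B_j$,
  \[ |\det B| \leqslant (\|B\|^2 / n)^{n/2} = (\|g\|^2 + \|g'\|^2)^{n/2}. \]
  The $n$-th moment of a $\chi^2_{2d}$ variable is $\prod_{j=0}^{n-1} (2d + 2j) \leqslant (2d + n)^n$. So by the Cauchy--Schwarz inequality the advantage is at most $(2d + n)^{n/2} / (\sigma^n n!)$, and we conclude using $n! \geqslant (n/e)^n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
  Since $\|WZ\| = \|Z\|$, the density of $Y$ given $W$ depends on $W$ only through the factor $\exp(\langle YZ^\top, W \rangle / \sigma^2)$. By Equation \ref{eq:laplace}, the difference between the densities of $Y$ under the two orientations has the sign of $\det(YZ^\top)$. This proves the rank-deficient case and the optimality of the stated guess.

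  In the full rank case put $T = (ZZ^\top)^{1/2} / \sigma$. The matrix $W^\top Y Z^\top$ is distributed as $\sigma^2 (T + G) T$, where $G$ is $n \times n$ with iid $N(0,1)$ entries. Hence
  \[ \Adv(Y) = \E[\sign \det A], \qquad A = I + T^{-1} G. \]
  Let $\mu$ be the uniform probability measure on the unit sphere. For invertible $A$, computing the volume of $\{x : \|Ax\| \leqslant 1\}$ in polar coordinates gives $\int \|Ax\|^{-n} d\mu(x) = 1/|\det A|$. Thus
  \[ \sign \det A = \int \frac{\det A}{\|Ax\|^n}\, d\mu(x). \]
  The absolute value of the integrand has integral $1$, so we may take expectations inside.

  Fix a unit vector $x$ and let $g = Gx \sim N(0, I_n)$. Given $g$, the rows of $G$ are independent and the mean of $G$ is $g x^\top$. So $\E[\det(T + G) \mid g] = \det(T + g x^\top)$. With $w = T^{-1} g$, this says that $\E[\det A \mid g] = 1 + x^\top w$, while $Ax = x + w$. The law of $w$ does not depend on $x$, and so
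  \[ \E[\sign \det A] = \E_w \int \frac{x^\top (x + w)}{\|x + w\|^n}\, d\mu(x). \]
  The inner integral is the normalized flux through the unit sphere of the field of a point charge at $-w$. By Gauss's law it equals $1$ if $\|w\| < 1$ and $0$ if $\|w\| > 1$. Since $\|w\|^2 = \sigma^2 g^\top (ZZ^\top)^{-1} g$, the theorem follows.
\end{proof}

\section{Could this be deduced from earlier work?}

We know of no earlier study of how many entries reveal the orientation. The obvious approach would be to show that the observation is close to the same Gaussian under both orientations. \citet{chatterjee2008} give a Gaussian approximation in Wasserstein distance for any $o(n)$ projections. In total variation, \citet{stewart2020} and \citet{jiangma2019}, extending \citet{jiang2006}, give one for rectangular blocks with $o(n)$ entries, and \citet{jiangma2019} show that it fails for blocks with order $n$ entries. But any set of fewer than $n$ entries is already covered by Theorem \ref{thm:prior}. Moreover, no Gaussian approximation in total variation can hold in the generality of Theorem \ref{thm:main}, where the law of $W_S$ need not even have a density.

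A second approach is through moments. By classical invariant theory, polynomials in $W$ of degree less than $n$ have the same mean under both orientations. The same phenomenon makes reflections costly to estimate in orbit recovery, as discussed by \citet[Section 4.3]{pumir2021}. However, matching moments does not by itself bound a total variation distance: the full matrix $W$ has this property, and its advantage is $1$. Proposition \ref{prop:identity}, which is classical, is a quantitative form of the matching. The new ingredient that turns it into a bound for exact observations is the high-order integration by parts of Proposition \ref{prop:parts}.

Finally, when $ZZ^\top$ is a multiple of the identity, the sign computed in the proof of Theorem \ref{thm:exact} is the parity of the number of real eigenvalues of a Gaussian matrix in a half-line. This ``spin variable'' was studied by \citet{tribe2014}, and we claim no novelty for its mean in that case. We have not seen the formula for general $Z$, or its interpretation as an optimal advantage, elsewhere.

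\section{Future directions}

The constant $c$ produced by our proof is very small, while Remark \ref{rem:jacobi} only shows that it cannot exceed $1/2$. It would be interesting to find the best constant. We also conjecture that order $n^2$ observations remain necessary for arbitrary projections that are both exact and adaptively chosen. Our results do not show this, since Theorem \ref{thm:main} requires a fixed set of entries and Theorem \ref{thm:proj}(b) requires noise. Finally, one could seek a sharp threshold like that of Theorem \ref{thm:exact} when information is lost through a non-invertible activation function instead of through noise.

\end{document}
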